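# The Price of Monotone Reinsurance for an Insurer with Many Collaborating Business Lines

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies an insurer with $n$ collaborating business lines in the diffusion model with cheap proportional reinsurance, bounded dividend rates, and costless capital transfers. With two lines, the optimal ceded proportions never rise as the aggregate surplus grows. We determine how far this rule extends. Our measure is the ratio of the optimal dividend value to the best value attainable under the rule, in the worst case over all parameters and initial surpluses. For arbitrary correlations, this ratio lies between $\max\{n-1,\,2^{n/6}/\sqrt n\}$ and $3^n$. For nonnegative correlations, it equals $(1+o(1))\ln n/(2e)$. The upper bounds hold for all parameters. The lower bounds use a small initial surplus, large maximum dividend rates, and strongly dependent lines of very different sizes.

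## 1 Introduction

How reinsurance should respond to an insurer's capital is an old question in actuarial mathematics. De Finetti (1940) treats the choice of retentions as a one-period mean–variance problem, and de Finetti (1957) introduces the dynamic criterion of expected discounted dividends. For a single line in the diffusion model, Højgaard and Taksar (1999) show that this criterion leads to a monotone rule: a richer insurer cedes less.

Boonen, Dela Vega and Zou (2025), henceforth BDZ, study two correlated lines that can transfer capital to each other. One of their main conclusions is that the rule survives, in the sense that each line's ceded proportion decreases with the aggregate surplus. Boonen and Dela Vega (2025) reach the same conclusion for two independent lines under excess-of-loss reinsurance. Boonen, Dela Vega and Garces (2026) add model uncertainty to the two-line problem. They find that monotonicity persists under nonnegative correlation and can fail under negative correlation.

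With more lines, the optimal retentions follow the solution path of a parametric quadratic program. Such paths can be irregular. Pressacco and Serafini (2007) revisit de Finetti's problem for correlated risks, and Gärtner, Jaggi and Maria (2012) and Mairal and Yu (2012) construct regularization paths with exponentially many pieces. These results describe the exact optimizer. They leave open whether some monotone strategy is nearly as good.

We answer that question in the $n$-line version of the BDZ model. The *price of monotonicity* is the supremum, over all parameters and initial surpluses, of the optimal value divided by the best value under monotone reinsurance. We know of no earlier bounds on it for three or more lines. Our contributions are as follows.

1. For arbitrary correlations, the price is at least $n-1$ (Theorem 3.1). Hence the BDZ conclusion fails with three lines, and every monotone strategy can then lose almost half of the value.

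2. For arbitrary correlations, the price is $2^{\Theta(n)}$. It lies between $2^{n/6}/\sqrt n$ and $3^n$ (Theorem 3.1).

3. For nonnegative correlations, the price is still unbounded, but it grows only logarithmically. It is asymptotic to $\ln n/(2e)$ (Theorem 3.3).

4. On the technical side, one integral along the mean–variance frontier bounds the dynamic loss in both directions (Lemmas 5.1 and 5.2). The upper bound holds for all dividend weights and maximum rates. The lower bound is approached with equal weights, large maximum rates, and a small surplus.

Several tools are borrowed. The change of variable $z=-\ln V'$ is used by Højgaard and Taksar (1999) and by BDZ. Doubling the complexity of a polygon with a fixed number of new variables is an idea of Ben-Tal and Nemirovski (2001). Our use of exponentially many separated scales is inspired by Allamigeon, Benchimol, Gaubert and Joswig (2018). Log-uniform averaging, and the constant $e$ that comes with it, are familiar from incremental optimization (Chrobak, Kenyon, Noga and Young, 2008).

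Section 2 sets up the model, Section 3 states the bounds, and Section 4 gives two examples. Section 5 contains the proofs, and Section 6 concludes.

## 2 Model

Let $W$ be a standard $n$-dimensional Brownian motion. The lines have expected profit rates $\mu\in(0,\infty)^n$ and a positive definite covariance matrix $\Sigma$. The manager makes three decisions.

1. *Reinsurance.* Line $i$ retains a proportion $q_i(t)\in[0,1]$ of its risk and of its profit. It cedes the proportion $1-q_i(t)$.
2. *Capital injection.* Capital moves between lines at no cost.
3. *Dividends.* Line $i$ pays at a rate $C_i(t)\in[0,\bar c_i]$, where $\bar c_i>0$. We put $\bar c=\sum_i\bar c_i$.

The manager can split the total surplus equally whenever a line reaches zero, so the first ruin is postponed until the total is exhausted. As in BDZ, only the aggregate surplus $X$ matters, and zero is absorbing. Write
$$m(q)=\mu^\top q,\qquad v(q)=q^\top\Sigma q,\qquad \sigma(q)=\sqrt{v(q)}.$$
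Then
$$dX=\Big(m(q)-\sum_iC_i\Big)dt-q^\top\Sigma^{1/2}dW,\qquad X(0)=x>0.$$
Let $\tau$ be the first time that $X$ reaches zero. Given weights $a_i>0$ and a discount rate $\beta>0$, the objective is
$$J(x;q,C)=\mathbb E\int_0^\tau e^{-\beta t}\sum_i a_iC_i(t)\,dt.$$
The value $V(x)$ is the supremum of $J$ over progressively measurable strategies.

**Definition 2.1.** A strategy is *monotone* if $q(t)=Q(X(t))$ for $t<\tau$, where each coordinate of $Q:(0,\infty)\to[0,1]^n$ is nondecreasing. No further restriction is placed on its dividends. Let $V^\uparrow(x)$ be the supremum of $J$ over monotone strategies, and define
$$P_n=\sup\frac{V(x)}{V^\uparrow(x)}.$$
The supremum is over all $x>0$ and all parameters of the $n$-line model. We define $P_n^+$ in the same way, allowing only matrices $\Sigma$ with nonnegative entries.

To describe $V$, consider the static problem with risk tolerance $\lambda>0$:
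$$f_\lambda(q)=m(q)-\frac{v(q)}{2\lambda},\qquad H(\lambda)=\max_{q\in[0,1]^n}f_\lambda(q).$$
Its maximizer is denoted by $q_\lambda$. We also use the equivalent parametrization
$$y(q,s)=\frac12\Big(m(q)+s-\sqrt{(m(q)-s)^2+2\beta v(q)}\Big),\qquad Y(s)=\max_{q\in[0,1]^n}y(q,s).\tag{2.1}$$
The function $y$ is jointly concave and positively homogeneous, and hence superadditive. It is the smaller root $r$ of $(m(q)-r)(s-r)=\beta v(q)/2$, and $s$ lies between the two roots. Therefore
$$y(q,s)-r\quad\text{and}\quad f_{(s-r)/\beta}(q)-r\quad\text{have the same sign whenever }r<s.\tag{2.2}$$

The next two statements are preparatory and are proved in Appendix A.

**Lemma 2.2.** *Let $M=m(\mathbf 1)$.*

1. *The path $q_\lambda$ is continuous and piecewise affine, with at most $3^n$ pieces. It is nonzero for $\lambda>0$, linear near $0$, and equal to $\mathbf 1$ for large $\lambda$. If $I$ is the set of coordinates lying in $(0,1)$ inside a piece, then the slope there is $\Sigma_{II}^{-1}\mu_I$ on $I$ and zero elsewhere. The mean $m(q_\lambda)$ is nondecreasing.*
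2. *The function $H$ is concave and increases from $0$ to $M$, with $H'(\lambda)=v(q_\lambda)/(2\lambda^2)$.*
3. *If $s=H(\lambda)+\beta\lambda$, then $Y(s)=H(\lambda)=y(q_\lambda,s)$. Thus $Y$ is concave and $C^1$, with $Y'>0$ and $Y(\infty)=M$. Near $0$, we have $Y(s)=\gamma s$ for some $\gamma\in(0,1)$.*

We write $q^*(s)=q_\lambda$ under this correspondence, and $F=Y^{-1}$. Put
$$U(p)=\sum_i\bar c_i(a_i-p)^+,\qquad c(z)=\sum_i\bar c_i\mathbf 1_{\{a_ie^z>1\}}.$$

**Proposition 2.3.** *The equation*
$$\frac{d}{dz}Y(s(z))=s(z)-c(z),\qquad s(z)=\bar c\ \text{ for large }z,\tag{2.3}$$
*has a positive, nondecreasing solution on $\mathbb R$, with $s(-\infty)=0$. Put $\lambda(z)=(s(z)-Y(s(z)))/\beta$ and $x(z)=\int_{-\infty}^z\lambda$. At the surplus $x(z)$,*
$$V'=e^{-z},\qquad V''=-e^{-z}/\lambda(z),\qquad \beta V=e^{-z}Y(s(z))+U(e^{-z}).\tag{2.4}$$
*It is optimal there to retain $q^*(s(z))$ and to pay $C_i=\bar c_i\mathbf 1_{\{a_ie^z>1\}}$.*

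**Remark 2.4.** Lemma 5.1 of BDZ states that the second line's retention stays constant once the first line is fully retained. In general it continues to increase, as Boonen, Dela Vega and Garces (2026) observe in their model. This does not affect the monotonicity conclusion of BDZ, and we do not use their closed forms.

## 3 Analytical Bounds

### 3.1 The case of arbitrary correlations

**Theorem 3.1.** *For every $n\ge2$,*
$$\max\Big\{n-1,\ \frac{2^{n/6}}{\sqrt n}\Big\}\le P_n\le 3^n.$$

**Remark 3.2.** The loss comes from a shared hedge. Suppose that $K$ lines of very different sizes are each worth retaining only together with one common hedging line. As the surplus grows, the optimal strategy releases the hedge from one line and gives it to the next. A monotone strategy can never release it, and must divide it into shares $c_1,\dots,c_K$. The value is then multiplied by at most a weighted geometric mean of the shares, which is at most $1/K$ for equal weights. This gives $n-1$. For the exponential bound, we create $K$ such scales with $O(\ln K)$ lines.

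### 3.2 The case of nonnegative correlations

**Theorem 3.3.** *As $n\to\infty$,*
$$\frac{\ln n}{2e}-O\big((\ln\ln n)^2\big)\le P_n^+\le\frac{\ln n}{2e}+O(\ln\ln n).$$

**Remark 3.4.** Both lower bounds hold for a larger class than that of Definition 2.1. They apply to every strategy that selects its retention vector from a fixed, coordinatewise totally ordered set, even if the selection depends on the whole past.

### 3.3 Remaining cases

For completeness, we record the elementary cases without loss. The case $n=2$ is the conclusion of BDZ.

**Proposition 3.5.** *If $n\le2$, or if all correlations between distinct lines are nonpositive, then $V^\uparrow=V$.*

*Proof.* By Proposition 2.3, it suffices to check that the slopes in Lemma 2.2 are nonnegative. This is clear if $|I|=1$. If $I$ contains all lines, the slope is $q_\lambda/\lambda$. These two cases settle $n\le2$. Finally, a positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. ∎

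## 4 Numerical Examples

First, we show a failure of monotonicity with moderate, nonnegative correlations. Take
$$\beta=\tfrac12,\qquad \mu=(13,3,9)^\top,\qquad \Sigma=\begin{pmatrix}2&0&1\\0&2&1\\1&1&2\end{pmatrix}.$$
The Karush–Kuhn–Tucker (KKT) conditions give the following path.

| Risk tolerance | Retention $q_\lambda$ |
|---|---|
| $0<\lambda\le1/6$ | $(6\lambda,\ \lambda,\ \lambda)$ |
| $1/6\le\lambda\le1/3$ | $(1,\ \tfrac13-\lambda,\ 5\lambda-\tfrac23)$ |
| $1/3\le\lambda\le1$ | $(1,\ \tfrac{3\lambda-1}{2},\ 1)$ |

Since $H(1)=20$, the optimal strategy uses the whole path when $\bar c\ge20.5$. As the surplus grows, the retention of Line 2 rises to $1/6$, falls back to $0$, and then rises to $1$.

Second, we illustrate the shared hedge. Take $\beta=\frac12$, equal weights, and
$$\mu=(3,T,0)^\top+k^{-1}\mathbf 1,\qquad v(q)=(q_1+Tq_2)^2+k(q_1+q_2-q_3)^2+k^{-1}|q|^2.$$
Line 3 hedges the other two lines, whose hedged Sharpe ratios are close to $3$ and $1$. Lemma 5.4 below gives the limiting lower bound
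$$(9/4)^{2/5}(9/5)^{1/2}\approx1.856.$$
Thus $V(x)/V^\uparrow(x)>1.85$ once $T$, $k$ and $\bar c$ are chosen large enough, in that order, and $x$ is small enough.

## 5 Proofs of the Main Results

Two lemmas reduce the theorems to static statements. They are proved in Appendix B. The first one yields the upper bounds.

**Lemma 5.1.** *Let $Q:(0,\infty)\to[0,1]^n$ be nondecreasing and locally Lipschitz. Let $Z$ be a Lipschitz function on $[0,\infty)$ that equals $Y$ near $0$. Suppose that $Z'\le Y'$ a.e., and that $Z'$ has a positive lower bound on each bounded interval. If $y(Q(s),s)\ge Z(s)$ for all $s>0$, then*
$$\ln\frac{V(x)}{V^\uparrow(x)}\le\int_0^\infty\big(Y'(s)-Z'(s)\big)\frac{ds}{s}\qquad\text{for all }x>0.\tag{5.1}$$

For the lower bounds we fix $\beta=\frac12$ and allow degenerate data. A *limit model* with $N$ lines consists of a vector $\mu\ge0$, a positive semidefinite matrix $\Sigma$, and a feasible set $\mathcal D=[0,1]^N\cap\ker A$ for some matrix $A$. A *chain* is a compact subset $\mathcal Q\subset\mathcal D$ that contains $0$ and is totally ordered coordinatewise. In a limit model, put
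$$Y(s)=\max_{q\in\mathcal D}y(q,s),\qquad Y_{\mathcal Q}(s)=\max_{q\in\mathcal Q}y(q,s).$$

**Lemma 5.2.** *Suppose that a limit model with at most $n$ lines, numbers $0<s_0<s_1$, and a constant $L$ satisfy*
$$\int_{s_0}^{s_1}\big(Y(s)-Y_{\mathcal Q}(s)\big)\frac{ds}{s^2}\ge L\qquad\text{for every chain }\mathcal Q.\tag{5.2}$$
*Then $P_n\ge e^L$. If also $A=0$ and $\Sigma$ has nonnegative entries, then $P_n^+\ge e^L$.*

The integrand in (5.2) is nonnegative, so we may bound the integral by a sum over disjoint windows.

When $\beta=\frac12$, we have $y(q,s)=\mathsf y(m(q),\sigma(q),s)$, where
$$\mathsf y(m,\sigma,s)=\tfrac12\Big(m+s-\sqrt{(m-s)^2+\sigma^2}\Big).$$
This function is nondecreasing and $1$-Lipschitz in $m$. For $m\ge0$ and $s>0$,
$$\mathsf y(m,\sigma,s)\ge0\iff\sigma^2\le4ms.\tag{5.3}$$
For $\pi\in[0,1]$, the Cauchy–Schwarz inequality with the unit vector $(2\pi-1,2\sqrt{\pi(1-\pi)})$ gives
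$$\mathsf y(m,\sigma,s)\le\pi s+(1-\pi)m-\sqrt{\pi(1-\pi)}\,\sigma.\tag{5.4}$$
Direct substitution gives
$$\mathsf y\big(2\pi s,\,2\sqrt{\pi(1-\pi)}\,s,\,s\big)=\pi s.\tag{5.5}$$

### 5.1 Proof of Theorem 3.1

#### Establishing the upper bound.

Let $0,p_1,\dots,p_N=\mathbf 1$ be the successive corners of the path $q_\lambda$, so that $N\le3^n$. Let $\sigma_*(r)$ be the least value of $\sigma$ among points of the cube with mean $r$. It is attained on the path. Since $\sigma_*$ is convex and $\sigma_*(0)=0$, the ratio $\sigma_*(r)/r$ is nondecreasing.

Let $\Pi(r)$ be the point with mean $r$ on the polygonal line through
$$0,\quad p_1,\quad p_1+p_2,\quad\dots,\quad p_1+\dots+p_N.$$
The map $\Pi$ is Lipschitz and nondecreasing, with values in $[0,N]^n$. We claim that $\sigma(\Pi(r))\le\sigma_*(r)$ for $0<r\le M$.

On the first segment, $\Pi(r)$ lies on the path. On any later segment,
$$\Pi(r)=p_1+\dots+p_{k-1}+(1+\alpha)\,\frac{p_k+\alpha p_{k+1}}{1+\alpha},\qquad 0\le\alpha\le1.$$
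This is a combination of points of the path with coefficients at least $1$. Each of these points has mean at most $r$, and hence has $\sigma/m\le\sigma_*(r)/r$. The triangle inequality proves the claim.

It follows that the pair
$$Q_0(s)=N^{-1}\Pi\big(m(q^*(Ns))\big),\qquad Z_0(s)=N^{-1}Y(Ns)\tag{5.6}$$
satisfies the hypotheses of Lemma 5.1. By Frullani's formula, the integral in (5.1) equals $\gamma\ln N$. Hence $P_n\le3^n$.

#### Deriving a loss from separated scales.

Fix Sharpe ratios $\varrho_1>\dots>\varrho_K>\varrho_{K+1}=0$, and put
$$d_k=\varrho_k-\varrho_{k+1},\qquad \pi_k=\frac{\varrho_k^2}{1+\varrho_k^2},\qquad w_k=\pi_k-\pi_{k+1}.$$

**Definition 5.3.** Let $0<\varepsilon<1$. An *$\varepsilon$-ladder of size $N$* for these ratios consists of a cone $\mathcal K=\mathbb R_+^N\cap\ker A$, linear forms $u,b,m$ with nonnegative coefficients, and scales $S_1=1$ and $S_{k+1}\ge S_k/\varepsilon$, such that:

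- **(L1)** For each $k\le K$, some $\nu_k\in\mathcal K$ has $(u,b,m)(\nu_k)=(1,S_k,\varrho_kS_k)$.
- **(L2)** On $\mathcal K$, we have $m\le\varrho_1b$ and $m\le\varepsilon\varrho_1b+\sum_kd_k\min\{b,S_ku\}$.

Here $b$ represents volatility, and $u$ is the amount of hedge used.

**Lemma 5.4.** *If, for the given ratios, $\varepsilon$-ladders of size at most $n-1$ exist for every $\varepsilon\in(0,1)$, then*
$$\ln P_n\ge\sum_{k=1}^Kw_k\ln\frac{\pi_1}{w_k}.$$

*Proof.* Rescale the coordinates so that every $\nu_k$ lies in the unit cube. Add one line, with no mean or variance, subject to $q_0=u(q)$. Taking mean $m$ and variance $b^2$ gives a limit model in which $u\le1$. Define
$$\Psi_k(c)=\sup_{b\ge0}\mathsf y\big(\varrho_{k+1}b+d_k\min\{b,c\},\,b,\,1\big).$$
By (5.4) and (5.5), $\sup_b\mathsf y(\varrho b,b,1)=\varrho^2/(1+\varrho^2)$. Thus $\Psi_k$ is nondecreasing, with $\Psi_k(0+)=\pi_{k+1}$ and $\Psi_k(\infty)=\pi_k$.

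We first show that, for each $s>0$,
$$\liminf_{\varepsilon\to0}\frac{Y(S_ks)}{S_ks}\ge\Psi_k(1/s).\tag{5.7}$$
For $0\le r\le1$, use the point $r\nu_k$. For $r>1$ and $k<K$, use $(1-\alpha)\nu_k+\alpha\nu_{k+1}$ with $\alpha=(r-1)S_k/S_{k+1}\to0$. In both cases,
$$(b,m)/S_k\longrightarrow\big(r,\ \varrho_{k+1}r+d_k\min\{r,1\}\big).$$
For $k=K$, values $r>1$ add volatility without adding mean and are not needed. Homogeneity now gives (5.7).

Next, fix a chain $\mathcal Q$. Let $p_0=0$, and let $p_k$ be its largest element with $b\le S_k/\sqrt\varepsilon$. The shares $c_k=u(p_k)-u(p_{k-1})$ are nonnegative and sum to at most $1$.

Take $q\in\mathcal Q$ with $b(q)\le S_k/\sqrt\varepsilon$. Since $\mathcal Q$ is totally ordered, $q'=(q-p_{k-1})^+$ equals either $0$ or $q-p_{k-1}$. Hence $q'\in\mathcal K$, $u(q')\le c_k$, and $b(q')\le b(q)$. Applying (L2) to both terms in $m(q)\le m(p_{k-1})+m(q')$ gives
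$$m(q)\le\varrho_{k+1}b(q)+d_k\min\{b(q),c_kS_k\}+3\varrho_1\sqrt\varepsilon\,S_k.$$
The last term covers $m(p_{k-1})$, the error $\varepsilon\varrho_1b(q)$, and $\sum_{j<k}d_jS_j$.

Fix $D>1$ and let $s\in[1/D,D]$. For small $\varepsilon$, (5.3) shows that all other elements of $\mathcal Q$ have $y(q,S_ks)<0$. Therefore
$$\frac{Y_{\mathcal Q}(S_ks)}{S_ks}\le\Psi_k(c_k/s)+3\varrho_1D\sqrt\varepsilon.\tag{5.8}$$

Fix $\delta\in(0,1)$ and put $c_k'=\max\{c_k,\delta\}$. By (5.7), (5.8) and Fatou's lemma, the window $[S_k/D,DS_k]$ contributes to (5.2) at least
$$\int_{1/D}^D\big[\Psi_k(1/s)-\Psi_k(c_k'/s)\big]\frac{ds}s-o(1)\ \ge\ \big[\Psi_k(\delta D)-\Psi_k(1/D)\big]\ln\frac1{c_k'}-o(1).$$
The error tends to zero with $\varepsilon$, uniformly in $\mathcal Q$. The windows are disjoint for small $\varepsilon$, and the last bracket tends to $w_k$ as $D\to\infty$.

Finally, $\sum_kc_k'\le1+K\delta$ and $\sum_kw_k=\pi_1$. Jensen's inequality gives
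$$\sum_kw_k\ln\frac1{c_k'}\ge\sum_kw_k\ln\frac{\pi_1}{w_k}-\pi_1\ln(1+K\delta).$$
Apply Lemma 5.2, and let $\varepsilon\to0$, $D\to\infty$ and $\delta\to0$, in that order. ∎

#### Constructing the ladders.

For any ratios and any admissible scales, take $\mathcal K=\mathbb R_+^K$ and
$$u=\sum_kq_k,\qquad b=\sum_kS_kq_k,\qquad m=\sum_k\varrho_kS_kq_k.\tag{5.9}$$
This is a ladder of size $K$, because $m=\sum_kd_k\sum_{j\le k}S_jq_j$. Choose the ratios so that all $w_k$ equal $\pi_1/K$, and let $\pi_1\uparrow1$. Lemma 5.4 gives $P_{K+1}\ge K$, which is the bound $P_n\ge n-1$.

The next lemma doubles the number of scales with six more variables. It runs two groups of scales through a single copy of the old ladder.

**Lemma 5.5.** *Suppose there is an $\varepsilon$-ladder of size $N$ for the ratios $1,\frac{K-1}K,\dots,\frac1K$. Then there is one of size $N+6$ for the ratios $1,\frac{2K-1}{2K},\dots,\frac1{2K}$.*

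*Proof.* Put $R=KS_K/\varepsilon$ and $T=4RS_K/\varepsilon$. Introduce two triples satisfying
$$0\le m_1\le b_1\le S_Ku_1,\qquad 0\le u_2/K\le m_2\le b_2.$$
The six successive differences in these inequalities are the new nonnegative coordinates. Link them to the old coordinates $q\in\mathcal K$ by
$$(u,b,m)(q)=R\,(u_1,b_1,m_1)+(u_2,b_2,m_2).$$
The new forms are
$$\hat u=u_1+u_2/T,\qquad \hat b=b_1+b_2,\qquad \hat m=\tfrac12(b_1+m_1+m_2).$$
They have nonnegative coefficients, and $\hat m\le\hat b$. The new scales are $S_1,\dots,S_K,TS_1,\dots,TS_K$.

To check (L1) at the scale $S_k$, take $q=R\nu_k$, first triple $(1,S_k,\varrho_kS_k)$, and second triple zero. The resulting ratio is $(1+\varrho_k)/2$. At the scale $TS_k$, take $q=T\nu_k$, first triple zero, and second triple $T(1,S_k,\varrho_kS_k)$. The resulting ratio is $\varrho_k/2$.

For (L2), let $\psi(u,b)=K^{-1}\sum_k\min\{b,S_ku\}$. This function is homogeneous and nondecreasing. It is $S_K$-Lipschitz in $u$ and $1$-Lipschitz in $b$. We must prove
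$$2\hat m\le2\varepsilon\hat b+\psi(\hat u,\hat b)+\psi(T\hat u,\hat b).\tag{5.10}$$

Suppose first that $\hat b\le T\hat u$. Then $b_1+m_2\le\hat b=\psi(T\hat u,\hat b)$. Also, $b(q)\le R\hat b$ and $u(q)\le R\hat u+K\hat b$. The old (L2) gives
$$m_1\le m(q)/R\le\varepsilon\hat b+\psi(\hat u,\hat b)+KS_K\hat b/R=2\varepsilon\hat b+\psi(\hat u,\hat b).$$
Adding the two estimates proves (5.10).

Suppose now that $\hat b>T\hat u$. Then $Rb_1\le RS_K\hat u\le\varepsilon\hat b/4$. Hence $b_1+m_1\le\varepsilon\hat b/2$ and $b(q)\le(1+\varepsilon/4)\hat b$. Since $u(q)\le T\hat u$, the old (L2) gives
$$m_2\le m(q)\le\tfrac32\varepsilon\hat b+\psi(T\hat u,\hat b).$$
Again (5.10) follows. ∎

Let $n\ge9$ and $r=\lfloor(n-9)/6\rfloor$. Start from (5.9) with eight scales and apply Lemma 5.5 $r$ times. For every $\varepsilon$, this gives a ladder of size $8+6r\le n-1$ with
$$K=2^{r+3}\ge2^{(n+4)/6}$$
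scales. Multiply $m$ by $\sqrt n$, so that $\pi_1=n/(n+1)$ and $d_k=\sqrt n/K$.

The derivative of $\varrho^2/(1+\varrho^2)$ is less than $2/3<\pi_1$, so $w_k\le\pi_1\sqrt n/K$. Lemma 5.4 yields
$$\ln P_n\ge\frac n{n+1}\ln\frac K{\sqrt n}\ge\frac n6\ln2-\frac12\ln n.$$
For $2\le n\le8$, we have $2^{n/6}/\sqrt n<1$. This completes the proof of Theorem 3.1. ∎

### 5.2 Proof of Theorem 3.3

#### Accumulating the efficient path.

Assume that $\Sigma$ has nonnegative entries. Then $\sigma$ is coordinatewise nondecreasing on $\mathbb R_+^n$. We will integrate the efficient path over $t=\ln s$, and stop adding to a line when it exhausts a budget $B$. For large $n$, take
$$B=\tfrac12\ln n+2\ln\ln n,\qquad \delta=e^{1-B}\le\tfrac14.$$

Write $q(t)=q^*(e^t)$, and let $\lambda$ be the corresponding risk tolerance. The function $\Phi(t)=Y(s)/s$ is nonincreasing from $\gamma$ to $0$, and $1-\Phi=\beta\lambda/s$. A dot denotes a derivative in $t$.

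Let $w=\mu-\Sigma q/\lambda$. The KKT conditions give $w_iq_i=w_i^+$, so
$$\omega:=\sum_iw_i^+=m(q)-v(q)/\lambda=H-\lambda H'\ge0.$$
Thus $v(q)/\lambda\le m(q)\le2H$. Moreover, $d\Phi/d\lambda=-\beta\omega/s^2$ and $\dot\lambda=s/(H'+\beta)\ge\lambda$. Using $s=H+\beta\lambda$, we obtain
$$m(q)\le2s,\qquad \sqrt\beta\,\sigma(q)\le s,\qquad (1-\Phi)\,\omega/s\le-\dot\Phi.\tag{5.11}$$

The set of exhausted lines is
$$I(t)=\Big\{i:\int_{-\infty}^tq_i\ge B\Big\}.$$
Since $q_i\le1$, its indicator vector satisfies $\mathbf 1_{I(t)}\le\int_{-\infty}^{t-B+1}q$. By (5.11),
$$m(\mathbf 1_{I(t)})\le2\delta s,\qquad a(t):=\sqrt\beta\,\sigma(\mathbf 1_{I(t)})/s\le\delta.$$
The set $I(t)$ is initially empty and changes at most $n$ times. Between changes, $a(t)$ is proportional to $e^{-t}$. Hence
$$\int_{\mathbb R}a(t)^2dt\le n\delta^2/2.\tag{5.12}$$

#### Bounding the loss from exhausted lines.

Let $q^\sharp$ be $q$ with the coordinates in $I(t)$ set to zero, and put $d=q-q^\sharp$. Define $\epsilon(t)$ by
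$$s\epsilon=f_\lambda(q)-f_\lambda(q^\sharp)=\sum_{i\in I}w_i^++\frac{v(d)}{2\lambda}.\tag{5.13}$$
Since $v(q^\sharp)\le v(q)$, we have $s\epsilon\le m(d)\le2\delta s$. Also, $w^\top q^\sharp\ge0$ gives $m(q^\sharp)\ge v(q^\sharp)/\lambda$, so $f_\lambda(q^\sharp)\ge0$. Thus $0\le\epsilon\le\min\{\Phi,2\delta\}$.

By (2.2), $y(q^\sharp,s-s\epsilon)=s\Phi-s\epsilon$. Homogeneity gives
$$y\Big(\frac{q^\sharp}{1-\epsilon},\,s\Big)=s\Phi^\sharp,\qquad \Phi^\sharp:=\frac{\Phi-\epsilon}{1-\epsilon}\in[0,\Phi].\tag{5.14}$$

**Lemma 5.6.** *With an absolute implied constant, $\int_{\mathbb R}(\Phi-\Phi^\sharp)\,dt=O\big((\ln n)^{-3/2}\big)$.*

*Proof.* Since $\Phi-\Phi^\sharp\le2(1-\Phi)\epsilon$, it suffices to bound the integral of $(1-\Phi)\epsilon$. In this proof, the subscript $0$ denotes evaluation at $t-B$. Put $\Delta=\Phi_0-\Phi\ge0$, so that $\int\Delta\,dt=\gamma B\le B$.

If $1-\Phi\le2\Delta$, then $(1-\Phi)\epsilon\le4\delta\Delta$.

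Otherwise, $1-\Phi\le2(1-\Phi_0)$. Put $p=q/\lambda$. The point $p_0$ maximizes $m-v/2$ on $[0,1/\lambda_0]^n$, and this cube contains $p$. Strong concavity and $H/\lambda=\beta\Phi/(1-\Phi)$ give
$$\tfrac12v(p_0-p)\le\frac{H_0}{\lambda_0}-\frac H\lambda=\frac{\beta\Delta}{(1-\Phi)(1-\Phi_0)}\le\frac{2\beta\Delta}{(1-\Phi)^2}.$$
Sum the identity $w=w_0+\Sigma(p_0-p)$ over those $i\in I$ with $w_i>0$. By Cauchy–Schwarz and the monotonicity of $\sigma$,
$$\sum_{i\in I}w_i^+\le\omega_0+\sigma(\mathbf 1_I)\,\sigma(p_0-p).$$
Together with (5.11) at $t-B$, this gives
$$\frac{1-\Phi}{s}\sum_{i\in I}w_i^+\le2e^{-B}|\dot\Phi_0|+2a\sqrt\Delta.$$
The other term in (5.13) contributes $\beta v(d)/(2s^2)\le a^2/2$.

Combining both cases, (5.12) and Cauchy–Schwarz yield
$$\int(1-\Phi)\epsilon\,dt\le4\delta B+2e^{-B}+\delta\sqrt{2nB}+\frac{n\delta^2}4.$$
Since $\delta=e/(\sqrt n\ln^2n)$, the claim follows. ∎

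#### Establishing the upper bound.

Put $D=B/(1-2\delta)$ and
$$Q(s)=\frac1D\int_{-\infty}^{\ln(Ds)}\frac{q^\sharp(t)}{1-\epsilon(t)}\,dt.$$
This map is nondecreasing and locally Lipschitz. It takes values in $[0,1]^n$, because $\int q_i^\sharp\le B$. Superadditivity and (5.14) give
$$y(Q(s),s)\ge\int_0^s\Phi^\sharp(\ln Dr)\,dr\ge Z(s):=\int_0^s\min\{Y'(r),\Phi^\sharp(\ln Dr)\}\,dr.$$
We have $Z=Y$ near zero and $0\le Z'\le Y'$.

To meet the positivity hypothesis of Lemma 5.1, take a convex combination of $(Q,Z)$ with the pair (5.6), and let the weight of the latter tend to zero. This is permitted because $y$ is concave and the bound (5.1) is affine in $Z$. Therefore
$$\ln\frac V{V^\uparrow}\le\int\big[Y'(e^t)-\Phi(t+\ln D)\big]^+dt+\int(\Phi-\Phi^\sharp)\,dt.$$

Now $Y'(e^t)=\Phi+\dot\Phi$, so the expression in brackets has integral $\gamma(\ln D-1)$. Concavity gives $Y(Ds)\le Y(s)+(D-1)sY'(s)$, so that expression is at least $\dot\Phi/D$. Its negative part therefore has integral at most $\gamma/D$. By Lemma 5.6,
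$$\ln P_n^+\le\ln D-1+\frac1D+O\big((\ln n)^{-3/2}\big).$$
Hence $P_n^+\le B/e+O(1)$, which is the upper bound.

#### Constructing a matching example.

Let $K\ge24$ be an integer, and put
$$G=K^6\lceil e^{2K}\rceil,\qquad \eta=\frac1{GK}\le K^{-7}e^{-2K},\qquad \pi_t=1-\eta t.$$
There is one group of lines for each integer $j$ with $G/K\le j<G-G/K$. Lines are indexed by real numbers. Group $j$ consists of a hedging line with index $jK$ and ordinary lines with indices in
$$T_j=\{jK+i/K:1\le i<K^2\}.$$
The number of lines is at most $K^8\lceil e^{2K}\rceil$. For $t\in[jK,(j+1)K]$, we have $\pi_t\in[1/K,1-1/K]$.

Define a limit model with $A=0$ by
$$\mu_t=2\pi_te^t,\qquad b_t=2\sqrt{\pi_t(1-\pi_t)}\,e^t,\qquad \alpha_j=e^{jK}/K,$$
$$v(q)=b(q)^2+\sum_j\alpha_j^2z_j(q)^2,\qquad b(q)=\sum_tb_tq_t,\qquad z_j(q)=\sum_{t\in T_j}q_t-q_{jK}.$$
Since $\alpha_j\le b_t$ throughout group $j$, all covariances are nonnegative.

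Fix a group $j$ and a chain $\mathcal Q$. We consider the window
$$s=e^\xi/K,\qquad jK+6\ln K\le\xi\le(j+1)K.$$
Choose $t\in T_j$ with $\ln s\le t\le\ln s+1/K$. Retaining equal amounts of lines $t$ and $jK$ makes every $z_i$ vanish. Scale this portfolio down to volatility $b_tse^{-t}$. Its mean is at least $\mu_tse^{-t}$, because $\mu_t/b_t$ decreases in $t$. By (5.5),
$$Y(s)/s\ge\pi_t\ge\pi_\xi+\eta(\ln K-1/K).\tag{5.15}$$

#### Establishing the lower bound.

Apply (5.4) with $\pi=\pi_\xi$. Since $\sqrt{\pi_\xi(1-\pi_\xi)}\ge1/K$,
$$y(q,s)\le\pi_\xi s+\sum_t\ell_tq_t-\frac{\sigma(q)-b(q)}K,\tag{5.16}$$
where $\ell_t=(1-\pi_\xi)\mu_t-\sqrt{\pi_\xi(1-\pi_\xi)}\,b_t$.

Put $A_1=(1-\pi_\xi)\pi_t\ge K^{-2}$ and $A_2=\pi_\xi(1-\pi_t)$. Then $A_1-A_2=\eta(\xi-t)$, and
$$\ell_t=2e^t\big(A_1-\sqrt{A_1A_2}\big)=e^t\Big[A_1-A_2+\big(\sqrt{A_1}-\sqrt{A_2}\big)^2\Big].$$
Thus $\ell_t\le0$ for $t\ge\xi$. The square is at most $(A_1-A_2)^2/A_1$. Hence, for every line,
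$$\ell_t\le\eta e^\xi\kappa(\xi-t),\qquad \kappa(r):=(r+r^2/K)e^{-r}\mathbf 1_{\{r>0\}}.$$
We have $\int\kappa=1+2/K$ and $\kappa(r)\le3e^{-r/2}\mathbf 1_{\{r>0\}}$. Summing geometric series gives
$$\sum_t\kappa(\xi-t)\le12K,\qquad \sum_{t\le jK}\kappa(\xi-t)\le12K^{-2}.\tag{5.17}$$

We next show that a portfolio with $z_j(q)\ge1/K$ has $y(q,s)\le\pi_\xi s$. We may assume $y(q,s)\ge0$. Since $m(q)\le\sqrt K\sigma(q)$, (5.3) gives $\sigma(q)\le4\sqrt Ks\le e^\xi$. Consequently,
$$\frac{\sigma(q)-b(q)}K\ge\frac{\alpha_j^2z_j(q)^2}{2K\sigma(q)}\ge\frac{e^{\xi-2K}}{2K^5}\ge12K\eta e^\xi.$$
The assertion follows from (5.16) and (5.17).

Every other portfolio has $\sum_{t\in T_j}q_t\le1+1/K$. The elements of $\mathcal Q$ that satisfy this inequality have a largest member $c$, which does not depend on $\xi$. Therefore
$$Y_{\mathcal Q}(s)/s\le\pi_\xi+\eta K\sum_{t\in T_j}c_t\kappa(\xi-t)+12\eta/K,\qquad \sum_{t\in T_j}c_t\le1+1/K.$$
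Subtract this from (5.15) and integrate over $\xi$. The window contributes to (5.2) at least
$$\eta\Big[(K-6\ln K)\Big(\ln K-\frac{13}K\Big)-K\Big(1+\frac1K\Big)\Big(1+\frac2K\Big)\Big].$$

There are $G(1-2/K)$ disjoint windows, and $\eta GK=1$. Lemma 5.2 gives
$$\ln P_n^+\ge\ln K-1-O\Big(\frac{\ln^2K}K\Big)\qquad\text{whenever }n\ge K^8\lceil e^{2K}\rceil.$$
Thus $P_n^+\ge K/e-O(\ln^2K)$. The largest admissible $K$ is $\frac12\ln n-O(\ln\ln n)$. This completes the proof of Theorem 3.3. ∎

## 6 Conclusion

In the BDZ model, monotone reinsurance is optimal for two lines, and for any number of nonpositively correlated lines. With nonnegative correlations, its worst-case cost is a factor asymptotic to $\ln n/(2e)$. With arbitrary correlations, the worst-case factor is at least $2$ for three lines and grows exponentially in $n$.

These are worst-case statements, and the examples behind them use extreme parameters. We have not determined the exact value of $P_3$, or the base of the exponential growth, which our bounds place between $2^{1/6}$ and $3$.

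## Appendix A: Proofs of Lemma 2.2 and Proposition 2.3

*Proof of Lemma 2.2.* The point $q_\lambda$ is the projection of $\lambda\Sigma^{-1}\mu$ onto the cube in the norm $\sigma$, so it is Lipschitz in $\lambda$. Label each coordinate as zero, free, or one. For each of the $3^n$ labelings, the KKT conditions are linear in $(\lambda,q)$. They hold on an interval of $\lambda$, on which $q_\lambda$ is affine with the stated slope.

Since $\mu>0$, the maximizer is nonzero, and it equals $\mathbf 1$ for large $\lambda$. Adding the optimality inequalities for $\lambda m-v/2$ at two values of $\lambda$ shows that $m(q_\lambda)$ is nondecreasing.

Part 2 follows from the joint concavity of $f_\lambda(q)$ and the envelope theorem. Part 3 follows from (2.2) with $r=H(\lambda)$, which also gives $Y'=H'/(H'+\beta)$. ∎

For verification, put
$$\mathcal L^{q,C}g=\Big(m(q)-\sum_iC_i\Big)g'+\tfrac12v(q)g''-\beta g+\sum_ia_iC_i.$$

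**Lemma A.1.** *Let $g\in C^2(0,\infty)$ be nonnegative.*

1. *If $\mathcal L^{q,C}g\le0$ for all $q$ in a set $\mathcal Q$ and all feasible $C$, then $J\le g$ for every strategy with retentions in $\mathcal Q$.*
2. *Suppose that $g$ is bounded and $g(0+)=0$. Let $Q(x)$ be a locally Lipschitz, nowhere zero retention rule, and let $C(x)$ be a Borel dividend rule. These rules define an admissible strategy. If $\mathcal L^{Q(x),C(x)}g(x)\ge0$ for all $x>0$, then this strategy has $J\ge g$.*

*Proof.* In Part 2, the drift is bounded, and $v(Q(x))$ is continuous and positive. The scale function therefore has a positive, locally Lipschitz derivative. It transforms the state equation into a driftless equation with locally Lipschitz coefficients. Hence a strong solution exists up to $\tau$. The original coefficients are bounded, so there is no explosion.

Let $\tau_k$ be the minimum of $k$ and the exit time from $(1/k,k)$. Apply Itô's formula to $e^{-\beta t}g(X(t))$ up to $\tau_k$, and let $k\to\infty$. In Part 1, discard the nonnegative terminal term. In Part 2, that term tends to zero by bounded convergence. ∎

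*Proof of Proposition 2.3.* In terms of $u=Y(s)$, equation (2.3) reads $u'=F(u)-c(z)$, where $F$ is locally Lipschitz. Solve it backward from $z_+=\max_i(-\ln a_i)$.

On each interval below $z_+$ where $c$ is constant, $s$ moves down toward $c$ without reaching it. Hence $s$ is positive, nondecreasing and piecewise $C^1$, and it is locally bi-Lipschitz on $(-\infty,z_+]$. Near $-\infty$, it is proportional to $e^{z/\gamma}$. Thus $x(z)$ maps $\mathbb R$ onto $(0,\infty)$.

Define $g(x(z))=\int_{-\infty}^ze^{-\zeta}\lambda(\zeta)\,d\zeta$. This is finite because $\gamma<1$. The function $g$ is bounded and $C^2$, with $g(0+)=0$, $g'=e^{-z}$ and $g''=-e^{-z}/\lambda$. We have
$$\beta\lambda=u'-u+c,\qquad \int_{-\infty}^ze^{-\zeta}c(\zeta)\,d\zeta=U(e^{-z}).$$
Integration therefore gives $\beta g=e^{-z}u+U(e^{-z})$. It follows that
$$\max_{q,C}\mathcal L^{q,C}g=g'H(\lambda)+U(g')-\beta g=0,$$
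and the stated feedback attains the maximum. Lemma A.1 gives $g=V$. ∎

## Appendix B: Proofs of Lemmas 5.1 and 5.2

*Proof of Lemma 5.1.* Put $L(s)=\int_s^\infty(Y'-Z')\,dr/r$. This function is finite, nonnegative and nonincreasing. With $s=s(z)$ from Proposition 2.3, define
$$\tilde z=z+L(s),\qquad \tilde\lambda=(s-Z(s))/\beta\ge\lambda.$$
By (2.3),
$$s\,d\tilde z=c\,dz+dZ(s).\tag{B.1}$$
Since $0\le c\le s\le\bar c$, we have $Z'/Y'\le d\tilde z/dz\le1$ a.e. below $z_+$. Above $z_+$, the derivative is $1$. Thus $z\mapsto\tilde z$ is bi-Lipschitz.

Define
$$\tilde x(z)=\int_{-\infty}^z\tilde\lambda\,d\tilde z,\qquad g(\tilde x(z))=\int_{-\infty}^ze^{-\tilde z}\tilde\lambda\,d\tilde z.$$
Then $g$ is bounded and $C^2$, with $g'=e^{-\tilde z}$ and $g''=-e^{-\tilde z}/\tilde\lambda$. Near zero, $g=e^{-L(0)}V$. By (B.1) and the monotonicity of $L$,
$$\beta g=e^{-\tilde z}Z(s)+\int_{-\infty}^ze^{-\tilde z(\zeta)}c(\zeta)\,d\zeta\le e^{-\tilde z}Z(s)+e^{-L(s)}U(e^{-z}).\tag{B.2}$$

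At the surplus $\tilde x(z)$, retain $Q(s(z))$ and pay $C_i=\bar c_i\mathbf 1_{\{a_i>g'\}}$. The retention rule is monotone and locally Lipschitz. It is nonzero because $Z(s)>0=y(0,s)$. By (2.2), $f_{\tilde\lambda}(Q(s))\ge Z(s)$. The last term in (B.2) is at most $U(e^{-\tilde z})$, so
$$\mathcal L^{Q,C}g=g'f_{\tilde\lambda}(Q(s))+U(g')-\beta g\ge0.$$
Lemma A.1 gives $V^\uparrow\ge g$.

It remains to compare $g$ with $V$. Put $h=V/V'$ and $\tilde h=g/g'$. Then $h'=1+h/\lambda$ and $\tilde h'=1+\tilde h/\tilde\lambda$, and the two functions agree near zero. By (2.4) and (B.2),
$$\tilde h(\tilde x(z))\le h(x(z))\qquad\text{for all }z.$$
Suppose that $\tilde h(x)>h(x)$ at some $x=\tilde x(z_1)=x(z_2)$. Since $h$ is increasing, the last display forces $z_1>z_2$. Since $\lambda(z)$ is nondecreasing, $\tilde\lambda(z_1)\ge\lambda(z_1)\ge\lambda(z_2)$. Therefore
$$(\tilde h-h)'(x)\le(\tilde h-h)(x)/\lambda(z_2).$$
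Gronwall's inequality now shows that $\tilde h\le h$ everywhere. Thus $g/V$ is nondecreasing, and $V^\uparrow\ge g\ge e^{-L(0)}V$. ∎

*Proof of Lemma 5.2.* Adding lines with zero mean and variance preserves (5.2), so we may assume that there are exactly $n$ lines.

First suppose that $\mu>0$, that $\Sigma$ is positive definite, and that $A=0$. Take equal weights, normalized to $a_i=1$. The retentions of any monotone strategy lie in a chain $\mathcal Q$, and we may add $\mathbf 1$ to this chain. For $0<u<M$, define
$$\frac1{\Lambda(u)}=\max_{q\in\mathcal Q}\frac{2(m(q)-u)^+}{v(q)},\qquad F_{\mathcal Q}(u)=u+\beta\Lambda(u),$$
where the quotient is zero at $q=0$. The function $\Lambda$ is positive and continuous, and it tends to infinity as $u\uparrow M$. By (2.2), $F_{\mathcal Q}(u)\le s$ if and only if $u\le Y_{\mathcal Q}(s)$. In particular, $F_{\mathcal Q}\ge F$.

Define $g$ parametrically by
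$$\beta x=\int_0^u\Big(1-\frac r{F_{\mathcal Q}(r)}\Big)dr,\qquad \beta g(x)=u\exp\int_u^M\frac{dr}{F_{\mathcal Q}(r)}.\tag{B.3}$$
Differentiation gives $g'=\beta g/u\ge1$ and $g''=-g'/\Lambda(u)$. As $u\uparrow M$, we have $\beta g\to M$, $g'\to1$ and $g''\to0$. Hence $g$ extends with slope $1$ to a $C^2$ function on $(0,\infty)$.

For $q\in\mathcal Q$, we have $f_{\Lambda(u)}(q)\le u$ and $m(q)\le M$. Thus $\mathcal L^{q,C}g\le0$ everywhere, and the strategy earns at most $g$.

By Proposition 2.3, for $0<u<Y(\bar c)$ the optimal value satisfies
$$\beta x=\int_0^u\Big(1-\frac r{F(r)}\Big)dr,\qquad \beta V(x)=u\exp\int_u^{Y(\bar c)}\frac{dr}{F(r)}.$$
At this $x$, the parameter in (B.3) is at most $u$, and $g$ increases with its parameter. Therefore
$$\ln\frac{V(x)}{g(x)}\ge\int_u^M\Big(\frac1F-\frac1{F_{\mathcal Q}}\Big)dr-\frac M{\bar c}\ge\int_{s_0}^{s_1}(Y-Y_{\mathcal Q})\frac{ds}{s^2}-\frac u{s_0}-\frac M{\bar c}.$$
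The second inequality follows by writing $1/F-1/F_{\mathcal Q}=\int_F^{F_{\mathcal Q}}s^{-2}ds$ and applying Fubini's theorem. Neither $x$ nor the error terms depend on the chain. Letting $\bar c\to\infty$ and $u\to0$ proves the lemma in this case.

For a general limit model, use the full cube with
$$\mu^{(k)}=\mu+k^{-1}\mathbf 1,\qquad \Sigma^{(k)}=\Sigma+kA^\top A+k^{-1}\mathrm{Id}.$$
If $A=0$, this preserves nonnegativity of the covariances. Let $\mathcal Q_k$ be any chains in the cube. Along a subsequence, they converge in the Hausdorff metric to a chain $\mathcal Q$.

For each $s$, we have $\liminf Y^{(k)}(s)\ge Y(s)$, because the penalty vanishes on $\mathcal D$. By (5.3), the maximizers that define $Y^{(k)}_{\mathcal Q_k}(s)$ have bounded variance. Their limit points therefore lie in $\mathcal Q\cap\mathcal D$, and
$$\limsup Y^{(k)}_{\mathcal Q_k}(s)\le Y_{\mathcal Q\cap\mathcal D}(s).$$
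Fatou's lemma shows that the $k$th model satisfies (5.2) with $L-o(1)$ in place of $L$. The first part of the proof now applies. ∎
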